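# A short proof, with a step-size correction, of the Tian–Jiao–Liou theorem on constrained convex minimization and zeros of the sum of two operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $H$ be a real Hilbert space. Tian, Jiao and Liou stated that four viscosity gradient-projection schemes (implicit or explicit, with or without regularization) converge strongly to a common solution of a constrained convex minimization problem and an inclusion $0\in Ax+Bx$, whenever one exists. Here $A$ is $\alpha$-inverse-strongly monotone, $B$ is maximal monotone, and the gradient of the objective is $1/L$-inverse-strongly monotone. We treat all four schemes with one Lyapunov function, without weak compactness, demiclosedness or asymptotic regularity. The two regularized statements are proved under their original hypotheses. The two unregularized statements are false as published, because the two step sizes may be maximal simultaneously. We prove them whenever the pair of step sizes does not accumulate at $(2\alpha,2/L)$. A supplementary argument allows the step sizes to approach this point, provided that the viscosity parameter is negligible compared with their distance from it. For the implicit scheme, this last condition is necessary and sufficient for the statement to hold for all data.

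**MSC:** 47H05; 47H09; 47J25; 65J15

**Keywords:** viscosity approximation; gradient-projection algorithm; maximal monotone operator; nonexpansive mapping; Lyapunov function; strong convergence

## 1 Introduction

In what follows, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_K$ is the metric projection onto a nonempty closed convex set $K$. We use these classes of operators.

- $S:C\to H$ is *nonexpansive* if it is 1-Lipschitz. Its fixed point set is $\operatorname{Fix}(S)$.
- $f:C\to C$ is a *$k$-contraction* if it is $k$-Lipschitz with $0<k<1$.
- $A:C\to H$ is *$\alpha$-inverse-strongly monotone* ($\alpha$-ism), where $\alpha>0$, if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ on $C$.
- $B:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Bx$ and $v\in By$. It is *maximal* if it has no proper monotone extension. Its resolvent is $J_r=(I+rB)^{-1}$.

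Fix a $k$-contraction $f$, an $\alpha$-ism mapping $A$, and a maximal monotone operator $B$ with domain in $C$. Let $g$ be a differentiable convex function on $C$ whose gradient is $1/L$-ism, and let $U$ be its set of minimizers on $C$. We assume that
$$Z:=(A+B)^{-1}0\cap U\neq\emptyset .$$
The problem is to approximate the point $q\in Z$ determined by
$$\langle (I-f)q,p-q\rangle\ge0\quad\forall p\in Z,\qquad\text{that is,}\qquad q=P_Zf(q).\tag{1.1}$$

The methods considered here have the form
$$x_n'=\alpha_nf(x_n)+(1-\alpha_n)S_nx_n,\tag{1.2}$$
where each $S_n:C\to C$ is nonexpansive. In the *implicit scheme*, $x_n'=x_n$. In the *explicit scheme*, $x_1\in C$ is given and $x_n'=x_{n+1}$.

In 1967, Browder [2] and Halpern [3] studied these schemes for constant $f$ and a single mapping $S_n=S$. In 1992, Wittmann [4] proved convergence of the explicit scheme when $\alpha_n\to0$ and condition (A2) below holds. In 1997, Shioji and Takahashi [5] extended his theorem to a class of Banach spaces by testing the explicit iterates against points of the implicit path. General contractions $f$ were introduced by Moudafi [6]; see also Xu [7].

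In 2007, Aoyama, Kimura, Takahashi and Toyoda [8] allowed $S_n$ to vary, assuming that $\sum_n\sup_{x\in D}\|S_{n+1}x-S_nx\|<\infty$ for bounded sets $D$.

In 2015, Tian, Jiao and Liou [1] considered (1.2) with
$$S_n=T_{\beta_n,\lambda_n}M_{r_n},\qquad M_r=J_r(I-rA),\qquad T_{\beta,\lambda}=P_C\bigl(I-\beta(\nabla g+\lambda I)\bigr).\tag{1.3}$$
Their gradient-projection algorithm (GPA) has $\lambda_n=0$. Their regularized algorithm (RGPA) has $\beta_n=\beta\in(0,2/L)$ and $0<\lambda_n<2/\beta-L$. In both cases, their hypotheses on the parameters can be written as follows:

- **(A1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $0\le\lambda_n=o(\alpha_n)$, $0<l\le r_n\le2\alpha$, and $0<b\le\beta_n\le2/(L+\lambda_n)$;
- **(A2)** $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;
- **(A3)** $\sum\bigl(|r_{n+1}-r_n|+|\beta_{n+1}-\beta_n|+|\lambda_{n+1}-\lambda_n|\bigr)<\infty$.

Their main result asserts that $x_n\to q$ for the implicit schemes under (A1) [1, Theorem 3.1], and for the explicit schemes under (A1)–(A3) [1, Theorem 3.2].

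For GPA, both assertions are false without a further hypothesis (Example 3.3). We use the following one:

- **(A4)** $(2\alpha,2/L)$ is not a cluster point of $\{(r_n,\beta_n)\}$.

This condition is automatic for RGPA. For GPA, it still permits either one of $r_n\equiv2\alpha$ and $\beta_n\equiv2/L$.

The closest later work known to us follows two lines. Aoyama and Toyoda [9] treat strongly nonexpansive sequences $\{S_n\}$ by means of Maingé's subsequence lemma [10]. They need no variation condition on $\alpha_n$, but their hypothesis does not cover $r_n=2\alpha$, where $S_n$ can equal $-I$. In 2022, May [11] gave concise proofs for $S_n=SP_C(I-r_nA)$, with $S$ nonexpansive and $r_n$ bounded away from $0$ and $2\alpha$. As in [1], he shows that several residuals tend to zero and then applies the demiclosedness principle to weak cluster points.

Our proof needs no residual to tend to zero. We choose a single point $y$ on Browder's path, with parameter $t$, and estimate
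$$V_n(x)=\|x-q\|^2+\frac{\alpha_n}{t}\|x-y\|^2.\tag{1.4}$$
One inequality for $V_n$ settles all four schemes under (A4). It also shows that (A3) can then be replaced by mere convergence of $\{r_n\}$ and $\{\beta_n\}$.

The idea of testing against the path comes from [5], and the elementary proof that the path converges is Halpern's [3]. It is also known that weak compactness can be removed from the Browder and Wittmann theorems [12, 13]. The step that appears to be new is the use of (1.4) in place of asymptotic regularity.

Section 2 proves the auxiliary lemmas. Section 3 contains the convergence proof, followed by the counterexample and a supplement on the case where (A4) fails. Section 4 concludes. Throughout, $\to$ denotes norm convergence, $c=1-k$, and $T_\beta=T_{\beta,0}$.

## 2 Preliminaries

Besides the Banach contraction principle and the basic properties of projections, we use only the following textbook facts [14].

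- The fixed point set of a nonexpansive self-mapping of $C$ is closed and convex.
- The resolvents of a maximal monotone operator are single-valued and defined on all of $H$.
- The normal cone operator $N_C$ is maximal monotone with resolvent $P_C$, and $U=(\nabla g+N_C)^{-1}0$.

Expanding the square gives
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle,\qquad x,y\in H.\tag{2.1}$$

The first two lemmas are standard properties of forward-backward mappings and their compositions (compare [14, 15]). We include the proofs.

**Lemma 2.1** *Let $r,s\in(0,2\alpha]$. Then $M_r$ maps $C$ into $C$, $\operatorname{Fix}(M_r)=(A+B)^{-1}0$, and for $x,y\in C$,*
$$\|M_rx-M_ry\|^2+\Bigl(1-\frac r{2\alpha}\Bigr)\|(x-M_rx)-(y-M_ry)\|^2\le\|x-y\|^2,\tag{2.2}$$
$$\|M_sx-M_rx\|\le\frac{|s-r|}{r}\|x-M_rx\|.\tag{2.3}$$
*The same statements hold for $T_\beta$, with $1/L$ in place of $\alpha$ and $U$ in place of $(A+B)^{-1}0$.*

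*Proof* The equation $u=M_rx$ means that $(x-u)/r-Ax\in Bu$. This shows that $u\in C$ and identifies the fixed points.

Put $u=M_rx$, $v=M_ry$, $d=(x-u)-(y-v)$ and $h=Ax-Ay$. Since $B$ is monotone and $u-v=x-y-d$,
$$\langle d,u-v\rangle\ge r\langle h,x-y-d\rangle\ge r\bigl(\alpha\|h\|^2-\|h\|\|d\|\bigr)\ge-\frac r{4\alpha}\|d\|^2.$$
Expanding $\|x-y\|^2=\|(u-v)+d\|^2$ gives (2.2).

For $w=M_sx$, monotonicity gives $\langle (x-u)/r-(x-w)/s,u-w\rangle\ge0$. Equivalently, $\|u-w\|^2\le(s/r-1)\langle x-u,u-w\rangle$, which implies (2.3).

For $T_\beta$, replace $(A,B)$ by $(\nabla g,N_C)$. $\square$

**Lemma 2.2** *Let $0<r\le2\alpha$, $\lambda\ge0$ and $0<\beta\le2/(L+\lambda)$.*

*(a) $T_{\beta,\lambda}$ is nonexpansive, and $\|T_{\beta,\lambda}x-T_\beta x\|\le\beta\lambda\|x\|$ for $x\in C$.*

*(b) If $(r,\beta)\ne(2\alpha,2/L)$, then $\operatorname{Fix}(T_\beta M_r)=Z$.*

*Proof* (a) The $1/L$-ism inequality says exactly that $R=I-\frac2L\nabla g$ is nonexpansive. With $\theta=\beta L/2$, we have
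$$I-\beta(\nabla g+\lambda I)=\theta R+(1-\theta-\beta\lambda)I,\qquad|1-\theta-\beta\lambda|\le1-\theta .$$
Both claims follow because $P_C$ is nonexpansive.

(b) Let $p\in Z$, $x\in C$, $u=M_rx$ and $w=T_\beta u$. Two applications of (2.2) give
$$\|w-p\|^2\le\|x-p\|^2-\Bigl(1-\frac r{2\alpha}\Bigr)\|x-u\|^2-\Bigl(1-\frac{\beta L}2\Bigr)\|u-w\|^2.\tag{2.4}$$
Both coefficients in parentheses are nonnegative, and at least one is positive. Thus $w=x$ forces $u=x$, and hence $x\in Z$. The reverse inclusion is immediate. $\square$

In particular, $Z$ is closed and convex. The contraction $P_Zf$ has a unique fixed point, so (1.1) defines $q$.

The next lemma supplies the point $y$ in (1.4). Geometrically, it approximates a supporting hyperplane of $\operatorname{Fix}(S)$ by the perpendicular bisector of $y$ and $Sy$.

**Lemma 2.3** *Let $S:C\to C$ be nonexpansive with $\operatorname{Fix}(S)\neq\emptyset$, let $a\in C$, and put $p=P_{\operatorname{Fix}(S)}a$. For every bounded set $D\subset H$ and every $\varepsilon>0$, there are $y\in C$ and $t>0$ such that*
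$$2\langle a-p,z-p\rangle\le\varepsilon+\frac{\|z-Sy\|^2-\|z-y\|^2}{t},\qquad\forall z\in D.\tag{2.5}$$

*Proof* For $t>0$, let $y_t\in C$ be the fixed point of the contraction $x\mapsto(ta+Sx)/(1+t)$, and put $y_0=p$. Then $y_t-Sy_t=t(a-y_t)$ for all $t\ge0$. Since $I-S$ is monotone, for $0\le s<t$ we have
$$0\le\langle t(a-y_t)-s(a-y_s),y_t-y_s\rangle=(t-s)\langle a-y_t,y_t-y_s\rangle-s\|y_t-y_s\|^2 .$$
Hence $\langle a-y_t,y_t-y_s\rangle\ge0$, and so
$$\|a-y_t\|^2+\|y_t-y_s\|^2\le\|a-y_s\|^2 .$$
Thus, as $t\downarrow0$, the number $\|a-y_t\|$ increases to a limit not exceeding $\|a-p\|$. The same inequality then shows that $y_t$ is Cauchy. Its limit is a fixed point of $S$ within distance $\|a-p\|$ of $a$, so it equals $p$. Consequently,
$$\frac{\|z-Sy_t\|^2-\|z-y_t\|^2}{t}=2\langle a-y_t,z-y_t\rangle+t\|a-y_t\|^2\to2\langle a-p,z-p\rangle$$
uniformly for $z\in D$. Take $y=y_t$ with $t$ small. $\square$

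The last lemma is a familiar recursion estimate (compare [16]).

**Lemma 2.4** *Let $\xi_n,e_n,\delta\ge0$ and $\gamma_n\in(0,1)$, with $\sum\gamma_n=\infty$ and $\sum e_n<\infty$. If $\xi_{n+1}\le(1-\gamma_n)\xi_n+\gamma_n\delta+e_n$ for all large $n$, then $\limsup\xi_n\le\delta$.*

*Proof* For large $m$ and $n\ge m$, induction gives
$$\xi_{n+1}-\delta\le\xi_m\prod_{j=m}^n(1-\gamma_j)+\sum_{j=m}^ne_j.$$
Let $n\to\infty$ and then $m\to\infty$. $\square$

## 3 Main results

For nonexpansive $S_n:C\to C$ and $\alpha_n\in(0,1)$, the mapping
$$G_n=\alpha_nf+(1-\alpha_n)S_n$$
is a $(1-c\alpha_n)$-contraction of $C$. The implicit scheme is therefore well defined, and both schemes read $x_n'=G_nx_n$. We first give the convergence argument, which does not depend on the special form (1.3).

**Theorem 3.1** *Let $S_n,S:C\to C$ be nonexpansive, with $S_nx\to Sx$ for every $x\in C$ and $\operatorname{Fix}(S)\ne\emptyset$. Let $q$ be the fixed point of $P_{\operatorname{Fix}(S)}f$. Suppose that*
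$$\alpha_n\in(0,1),\qquad\alpha_n\to0,\qquad\|S_nq-q\|=o(\alpha_n).$$
*Then the implicit scheme (1.2) converges strongly to $q$. If (A2) holds, so does the explicit scheme.*

*Proof* In the first step, we compare $x_n$ with $q$. By hypothesis, $G_nq-q=\alpha_nv_n$ with $v_n\to v:=f(q)-q$. Hence
$$x_n'-q=(G_nx_n-G_nq)+\alpha_nv_n.\tag{3.1}$$
It follows that $\|x_n'-q\|\le(1-c\alpha_n)\|x_n-q\|+\alpha_n\|v_n\|$. By rearranging in the implicit case, and by induction in the explicit case,
$$\|x_n-q\|\le\max\bigl\{\|x_1-q\|,\ \sup\nolimits_j\|v_j\|/c\bigr\}.$$
So $\{x_n\}$ is bounded, and (2.1) applied to (3.1) yields
$$\|x_n'-q\|^2\le(1-c\alpha_n)\|x_n-q\|^2+2\alpha_n\langle v,x_n'-q\rangle+o(\alpha_n).\tag{3.2}$$

In the second step, we bound the inner product. Fix $\varepsilon>0$, and take $y$ and $t$ from Lemma 2.3 with $a=f(q)$ and $D=\{x_n:n\ge1\}$, so that $p=q$. Both $y$ and $t$ stay fixed as $n\to\infty$. Since $G_ny\to Sy$,
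$$\|x_n'-Sy\|\le\|G_nx_n-G_ny\|+\|G_ny-Sy\|\le\|x_n-y\|+o(1).$$
Therefore (2.5), with $z=x_n'$, gives
$$2\langle v,x_n'-q\rangle\le\varepsilon+\frac{\|x_n-y\|^2-\|x_n'-y\|^2}{t}+o(1).\tag{3.3}$$

Finally, insert (3.3) into (3.2) and use the function $V_n$ from (1.4). Since $c\alpha_n^2\|x_n-y\|^2/t=o(\alpha_n)$, we obtain
$$V_n(x_n')\le(1-c\alpha_n)V_n(x_n)+2\varepsilon\alpha_n\qquad\text{for all large }n.\tag{3.4}$$

For the implicit scheme, (3.4) says that $V_n(x_n)\le2\varepsilon/c$. For the explicit scheme, the numbers
$$|V_{n+1}(x_{n+1})-V_n(x_{n+1})|=\frac{|\alpha_{n+1}-\alpha_n|}{t}\|x_{n+1}-y\|^2$$
are summable by (A2), so Lemma 2.4 applies with $\xi_n=V_n(x_n)$ and $\gamma_n=c\alpha_n$. In both cases,
$$\limsup\|x_n-q\|^2\le\limsup V_n(x_n)\le2\varepsilon/c .$$
As $\varepsilon$ is arbitrary, $x_n\to q$. $\square$

We now deduce the theorem of Tian, Jiao and Liou. From here on, the data are those of Section 1, $S_n$ is given by (1.3), and $q$ is the solution of (1.1).

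**Theorem 3.2** *Assume (A1) and (A4).*

*(i) The implicit scheme (1.2)–(1.3) converges strongly to $q$.*

*(ii) If (A2) holds and $\{r_n\}$ and $\{\beta_n\}$ converge, then the explicit scheme (1.2)–(1.3) converges strongly to $q$. In particular, this is so under (A2) and (A3).*

*Proof* By Lemmas 2.1 and 2.2(a), $S_n$ is nonexpansive and
$$\|S_nq-q\|\le\beta_n\lambda_n\|q\|=o(\alpha_n).$$

Suppose first that $(r_n,\beta_n)\to(r,\beta)$, and put $S=T_\beta M_r$. By (A4) and Lemma 2.2(b), $\operatorname{Fix}(S)=Z$. For $x\in C$ and $u=M_rx$, Lemma 2.2(a) and (2.3) give
$$\|S_nx-Sx\|\le\|M_{r_n}x-M_rx\|+\beta_n\lambda_n\|u\|+\|T_{\beta_n}u-T_\beta u\|\to0 .$$
Theorem 3.1 now proves (ii), and it proves (i) for convergent step sizes.

In the implicit scheme, $x_n$ depends only on the $n$th parameters, so every subsequence is again an implicit scheme. Each subsequence has a further subsequence on which $(r_n,\beta_n)$ converges, and on which therefore $x_n\to q$. This proves (i). $\square$

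This completes the proof of [1, Theorems 3.1 and 3.2], as stated for RGPA and under (A4) for GPA. We next examine GPA when (A4) fails. Put
$$\sigma_n=1-\frac{r_n}{2\alpha},\qquad\tau_n=1-\frac{\beta_nL}{2},\qquad\eta_n=\sigma_n+\tau_n,$$
so that (A4) means $\liminf\eta_n>0$.

**Example 3.3** Let $H=C=\mathbb R$, $Ax=x/\alpha$, $B=0$, $g(x)=Lx^2/2$, $f\equiv1$ and $\lambda_n=0$. Then $Z=\{0\}$, $q=0$, and
$$S_nx=s_nx,\qquad s_n=(1-2\sigma_n)(1-2\tau_n),\qquad0\le1-s_n\le2\eta_n .$$

Take $r_n=2\alpha$, $\beta_n=2/L$ and $\alpha_n=1/(n+1)$. Then (A1)–(A3) hold and $S_n=I$. The implicit scheme, and the explicit scheme started at $x_1=1$, both give $x_n\equiv1\notin Z$. Thus the GPA assertions of [1, Theorems 3.1 and 3.2] are false as stated. The proofs in [1] rely on their inequality (3.10),
$$\|M_{r_n}x_n-p\|^2\le\|x_n-p\|^2-\|M_{r_n}x_n-x_n\|^2\qquad(p\in Z),$$
which fails for these data whenever $r_n>\alpha$ and $x_n\ne0$.

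For arbitrary parameters satisfying (A1), the implicit scheme gives
$$x_n=\frac{\alpha_n}{\alpha_n+(1-\alpha_n)(1-s_n)}\ge\frac{\alpha_n}{\alpha_n+2\eta_n}.$$
So $x_n\to q$ forces $\eta_n/\alpha_n\to\infty$.

The explicit scheme fails to converge to $q$ whenever $\eta_n=O(\alpha_n)$ and $\sum\alpha_n=\infty$. Indeed, $x_n\to0$ would then give $x_{n+1}-x_n=\alpha_n-O(\alpha_n)x_n\ge\alpha_n/2$ for large $n$, a contradiction.

The condition $\eta_n/\alpha_n\to\infty$ is also sufficient. Unlike the proofs above, this supplement uses the classical estimate of $\|x_{n+1}-x_n\|$.

**Theorem 3.4** *Assume (A1), with $\lambda_n=0$ and $\eta_n/\alpha_n\to\infty$. Then the implicit scheme (1.2)–(1.3) converges strongly to $q$. If (A2) and (A3) hold, so does the explicit scheme.*

*Proof* Put $u_n=M_{r_n}x_n$, $w_n=T_{\beta_n}u_n$ and $v=f(q)-q$. Since $S_nq=q$, identity (3.1) holds with $v_n=v$. As before, $\{x_n\}$ is bounded, and hence so are $\{u_n\}$ and $\{w_n\}$. For $0<r\le2\alpha$ and $0<\beta\le2/L$, (2.3) gives
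$$\|T_\beta M_rx_n-w_n\|\le\frac{|r-r_n|}{r_n}\|x_n-u_n\|+\frac{|\beta-\beta_n|}{\beta_n}\|u_n-w_n\|.\tag{3.5}$$

In the explicit case,
$$\|x_{n+2}-x_{n+1}\|\le(1-c\alpha_{n+1})\|x_{n+1}-x_n\|+|\alpha_{n+1}-\alpha_n|\,\|f(x_n)-w_n\|+\|S_{n+1}x_n-w_n\|.$$
The last two terms are summable by (A2), (A3) and (3.5), so Lemma 2.4 gives $x_{n+1}-x_n\to0$. Thus $x_n'-x_n\to0$ in both schemes. Since $x_n'-w_n=O(\alpha_n)$, we also have $x_n-w_n\to0$.

Let $\rho_n=\min\{\|x_n-u_n\|,\|u_n-w_n\|\}$. Both of these norms are at most $\rho_n+o(1)$. The mapping $S=T_{b/2}M_l$ has fixed point set $Z$, and (3.5) gives $\|Sx_n-x_n'\|\le2\rho_n+o(1)$.

Fix $\varepsilon>0$, and take $y$ and $t$ from Lemma 2.3 for this $S$, with $a=f(q)$ and $D=\{x_n:n\ge1\}$. Then
$$\|x_n'-Sy\|\le\|x_n'-Sx_n\|+\|x_n-y\|\le\|x_n'-y\|+2\rho_n+o(1).$$
By (2.5) and boundedness, there is a constant $K$, depending on $\varepsilon$, such that
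$$2\langle v,x_n'-q\rangle\le\varepsilon+K\rho_n+o(1).$$
Now (2.1), convexity of $\|\cdot\|^2$ and (2.4) yield
$$\begin{aligned}\|x_n'-q\|^2&\le\alpha_nk^2\|x_n-q\|^2+(1-\alpha_n)\|w_n-q\|^2+2\alpha_n\langle v,x_n'-q\rangle\\&\le(1-c\alpha_n)\|x_n-q\|^2+\alpha_n\bigl[\varepsilon+K\rho_n-m_n\rho_n^2+o(1)\bigr],\end{aligned}$$
where $m_n=(1-\alpha_n)\eta_n/\alpha_n\to\infty$. For large $n$ we have $K\rho_n-m_n\rho_n^2\le K^2/(4m_n)$, so the bracket is eventually at most $2\varepsilon$. Hence $\limsup\|x_n-q\|^2\le2\varepsilon/c$, directly in the implicit case and by Lemma 2.4 in the explicit case. Let $\varepsilon\downarrow0$. $\square$

**Remark 3.5** Theorem 3.2 covers the three applications considered in [1], provided that the resulting set $Z$ is nonempty.

1. *Split feasibility.* Let $F\neq0$ be a bounded linear operator from $H$ into a Hilbert space, and let $Q$ be a closed convex subset of that space with $C\cap F^{-1}(Q)\ne\emptyset$. For $g(x)=\frac12\|(I-P_Q)Fx\|^2$, the gradient $F^*(I-P_Q)F$ is $1/\|F\|^2$-ism, because $I-P_Q$ is 1-ism. Here $U=C\cap F^{-1}(Q)$.
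2. *Variational inequalities.* For $B=N_C$, the set $(A+B)^{-1}0$ consists of the points $z\in C$ with $\langle Az,x-z\rangle\ge0$ for all $x\in C$.
3. *Strict pseudo-contractions.* Let $W:C\to H$ have a fixed point $p$, and let $A=I-W$ satisfy $\|Wx-Wy\|^2\le\|x-y\|^2+\kappa\|Ax-Ay\|^2$ with $\kappa<1$. Then $A$ is $\frac{1-\kappa}2$-ism. Every $z$ as in item 2 satisfies $\frac{1-\kappa}2\|Az\|^2\le\langle Az,z-p\rangle\le0$, so $(A+N_C)^{-1}0=\operatorname{Fix}(W)$.

## 4 Conclusion

When the step sizes do not accumulate at $(2\alpha,2/L)$, the four convergence statements of [1] follow from the single inequality (3.4). This restriction is automatic for RGPA, and some restriction is unavoidable for GPA. The argument uses no weak convergence, and the only sequence required to have bounded variation is $\{\alpha_n\}$.

Under (A1), the implicit GPA converges to $q$ for all data exactly when $\eta_n/\alpha_n\to\infty$. Under (A1)–(A3), the explicit GPA converges to $q$ when this ratio tends to infinity, and it fails for some data when the ratio is bounded. We do not classify the explicit GPA when the ratio is unbounded but does not tend to infinity.

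## References

1. Tian, M, Jiao, SW, Liou, YC: Methods for solving constrained convex minimization problems and finding zeros of the sum of two operators in Hilbert spaces. J. Inequal. Appl. **2015** (2015)
2. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
3. Halpern, B: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957-961 (1967)
4. Wittmann, R: Approximation of fixed points of nonexpansive mappings. Arch. Math. **58**, 486-491 (1992)
5. Shioji, N, Takahashi, W: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641-3645 (1997)
6. Moudafi, A: Viscosity approximation methods for fixed-points problems. J. Math. Anal. Appl. **241**, 46-55 (2000)
7. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279-291 (2004)
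8. Aoyama, K, Kimura, Y, Takahashi, W, Toyoda, M: Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space. Nonlinear Anal. **67**, 2350-2360 (2007)
9. Aoyama, K, Toyoda, M: Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757 (2018)
10. Maingé, PE: Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization. Set-Valued Anal. **16**, 899-912 (2008)
11. May, R: Viscosity approximation method for a variational problem. arXiv:2209.10202 (2022)
12. Kohlenbach, U: On quantitative versions of theorems due to F.E. Browder and R. Wittmann. Adv. Math. **226**, 2764-2795 (2011)
13. Ferreira, F, Leuştean, L, Pinto, P: On the removal of weak compactness arguments in proof mining. arXiv:1810.01508 (2018)
14. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
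15. Bruck, RE, Reich, S: Nonexpansive projections and resolvents of accretive operators in Banach spaces. Houston J. Math. **3**, 459-470 (1977)
16. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
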